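# A Short Proof that Consensus Can Resist Both Crash Failures and Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit synchronous consensus among $n$ rational agents of which any $f\le n-1$ may crash, in the model of Bei, Chen and Zhang. In this model an agent's type is a ranking of at least three values, colluders share a most preferred value, and a deviation counts only if it preserves consensus. Their main result gives a deterministic protocol that resists $2$ colluders and a randomized protocol that resists $n-1$ colluders. We derive both statements from one rotating-leader protocol and six short lemmas, giving an explicit meaning to the randomized guarantee. The same proof gives a deterministic protocol against $c$ colluders whenever the value set $V$ satisfies $(|V|-1)!\ge 2^{c-1}$. Our protocols are polynomial and use no cryptography, but take $O(f^2)$ rounds where the original ones take $O(f)$.

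## 1 Introduction

In the consensus problem, agents that start with different proposals must all settle on one of them, even though some agents crash. An agent who cares which proposal wins can exploit these crashes. He can deny a message that he received, claim one that he missed, or act as though he had crashed himself.

Bei, Chen and Zhang [2] call a protocol *$(c,f)$-resilient* if it solves consensus with up to $f$ crashes and no group of at most $c$ like-minded agents has a deviation that always preserves consensus and sometimes benefits a member. Their protocols track the status of every message, choose each new leader from these records, and test the records by simulation. The analysis takes more than twenty lemmas and corollaries, including a classification of all ways to cheat.

An example shows how to manage with less. Let the agents lead in the order $1,2,3,\dots$. A leader broadcasts his proposal and then decides on it. If news spreads that someone missed the broadcast, the next agent leads. Suppose that agents $1$ and $3$ collude, and that $1$ crashes after reaching $2$ but not $3$. If $3$ reports the miss, the proposal of $2$ wins. So $3$ would rather claim that he got the broadcast, whose content he knows anyway.

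To stop this, let $2$ hand a private bit to $1$ one round before the broadcast. Require the broadcast to contain this bit, and require every receiver to repeat the broadcast at once. Agent $3$ now has to guess the bit, and a wrong guess destroys consensus. The bit need not be random: since a deviation must be safe for all preferences of $2$, it can be read off those preferences.

We develop this idea into a single protocol, which yields the following for every $f\le n-1$.

- There is a deterministic $(2,f)$-resilient protocol whenever $|V|\ge3$, which is the standing assumption of [2]. This is the existence result of [2, Theorems 2 and 3].
- There is a randomized $(n-1,f)$-resilient protocol whenever $|V|\ge 2$. This is the existence result of [2, Theorem 4], with "high probability" made precise in Definition 3.
- More generally, there is a deterministic $(c,f)$-resilient protocol whenever $|V|\ge2$ and $(|V|-1)!\ge2^{c-1}$. Whether three colluders can be resisted deterministically is asked in [2]. The answer is therefore yes when $|V|\ge4$.

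The proof does not classify deviations. It shows only that colluders can neither rescue a leader who would have been replaced nor replace an honest leader who would have won. The price is a quadratic number of rounds (Section 3.6).

### 1.1 Related work

The closest work is [2], and we know of no other proof of its positive results. Besides the model, we take several devices from it:

- a leader who decides right after broadcasting, and is replaced only if evidence of a missed message survives;
- punishment by an invalid decision;
- counting silent agents and withholding messages from them;
- using an honest agent's unknown proposal or random number to obstruct a faked receipt.

We do not revisit the impossibility result of [2] for colluders with private channels.

Rotating leaders are classical (see, e.g., [3]), as is the argument that flooding succeeds in a round without crashes [5, 8]. What we add is the fixed schedule, under which only one bit per leader has to be relayed faithfully, and the rule for issuing challenges, under which $c-1$ private bits per agent last for the whole run.

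Later work uses other solution concepts. Halpern and Vilaça [6] obtain fair consensus against a single deviator, given a suitable distribution on failures and $f+1<n$. They too use random numbers as proofs of receipt. Zhang, Shen and Zhao [9] treat omission failures without coalitions. Other equilibrium formulations of consensus appear in [1, 4, 7].

**Paper organization.** Section 2 states the model. Section 3 presents the protocol, analyzes it, and derives the two theorems. Section 4 lists open questions.

## 2 Modeling consensus with crashes and colluders

The model is that of [2].

### 2.1 System model

The agents $\Pi=\{1,\dots,n\}$, $n\ge2$, run in synchronous rounds. In each round an agent first sends messages, possibly also to himself, and then receives the messages of that round.

A *failure pattern* $F$ is a set of triples $(i,j,r)$. The triple is present if a message from $i$ to $j$ in round $r$ would get through. Agent $i$ is *alive in round $r$* if $(i,j,r)\in F$ for all $j$. We require that $(i,j,r)\in F$ only if $i$ is alive in all earlier rounds. An agent *crashes* in the first round in which he is not alive, and is *correct* if he never crashes. Only agents alive in a round complete it, so only they can decide at its end.

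All patterns have at most $f$ crashes, where $f\le n-1$. To *make $i$ correct* is to add all triples with sender $i$. This always gives another admissible pattern.

The *type* of agent $i$ is a private total order on a finite set $V$, with $|V|\ge 2$. His most preferred value is $v_i$. His *history* is the sequence of messages he has received. A deterministic algorithm computes his next messages, and possibly an irrevocable decision in $V\cup\{\top\}$, from the round number, his type and his history.

### 2.2 Rational consensus

**Definition 1 (legal profile).** A run *satisfies consensus* if it has the following properties.

- *Termination:* all correct agents decide.
- *Uniform Agreement:* all decisions are equal, including those of agents who crash later.
- *Validity:* each decision equals some $v_j$. In particular, nobody decides $\top$.

A profile of algorithms is *legal* if its run satisfies consensus for every failure pattern and all types.

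The members of a coalition $C$, the *colluders*, know each other's types and may use arbitrary algorithms. They may send anything to anyone, but only in the ordinary rounds. The other agents are *honest*.

An agent's utility is $0$ if he crashes. Otherwise it is $-\infty$ if consensus is violated, and a positive number increasing with his preference for the decision if consensus holds. So a colluder *benefits* from a deviation only if he is correct and strictly prefers the new decision to the one the protocol gives for the same pattern and types.

**Definition 2 ($(c,f)$-resilience).** A legal protocol is *$(c,f)$-resilient* if no coalition of at most $c$ agents has a deviation such that

(a) the resulting profile is legal, and

(b) some colluder benefits, for some failure pattern and some types in which all colluders have the same most preferred value.

For randomized protocols, [2] asks informally that a manipulation break consensus with high probability. A coalition might cheat only after an unlikely coin toss, so we express this as an implication.

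**Definition 3 (randomized resilience).** A randomized protocol is *$(c,f)$-resilient with error $\varepsilon$* if it is legal for every choice of random bits and the following holds. Fix any coalition of at most $c$ agents, any types for them with a common most preferred value, and any deviation. Then, with probability at least $1-\varepsilon$ over all random bits:

> if a colluder benefits for some failure pattern and honest types, then consensus is violated for some failure pattern and honest types.

## 3 Collusion-resistant consensus protocols

### 3.1 Alg-Rotate: a protocol with private keys

Fix $c\ge1$ and a finite set $Z$ with $|Z|\ge2$. Each agent $i$ holds his proposal $v_i$ and a private *key* $z_i=(z_i[1],\dots,z_i[c-1])\in Z^{c-1}$. The deterministic and randomized protocols will differ only in where the keys come from.

Time is divided into *epochs* of $f+4$ rounds, and agent $\ell$ leads epoch $\ell$. We number the rounds of each epoch $-2,-1,0,1,\dots,f+1$, and use these numbers in triples when the epoch is clear.

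**Algorithm 1: Alg-Rotate for agent $i$**

```
L_i := Π
for ℓ = 1, ..., n:
  round −2 (roll call):
      send HERE to every agent in L_i
  round −1 (challenge):
      ρ := |L_i ∩ {ℓ+1, ..., i}|                  // the rank of i
      if ℓ ∈ L_i and 1 ≤ ρ ≤ c−1: send the challenge z_i[ρ] to ℓ
  round 0 (proposal):
      if i = ℓ:
          w[j] := the challenge accepted from j (⊥ if none), for all j
          send the ticket (v_i, w) to every agent in L_i
          decide v_i at the end of the round
      m_i := the ticket accepted from ℓ, or ALARM if there is none
  rounds 1, ..., f+1 (relay):
      send m_i to every agent in L_i
      if an ALARM is accepted: m_i := ALARM
  after round f+1:
      if m_i is a ticket (v, w): decide v unless already decided; halt
```

Agent $i$ *accepts* a message only if its sender is in $L_i$ and it has the form the round calls for. He ignores everything else. A message is *due* from every agent in the roll call and in each relay round, and from the leader in round $0$. If $i$ accepts no message from $j$ when one is due, he removes $j$ from $L_i$ for good.

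At the end of every round, before taking any decision, an undecided agent $i$ decides $\top$ and halts if one of the following holds.

- **(K1)** $|L_i|<n-f$.
- **(K2)** In this epoch he has accepted two different tickets, or he has sent a challenge and accepted a ticket whose entry $w[i]$ differs from it.
- **(K3)** He accepted a ticket in this round, although an agent from whom he accepted ALARM in the previous round is still in $L_i$.

We say that $i$ *holds* $m_i$. We use one fact throughout, which follows by induction on rounds: as long as no honest agent has halted, honest agents who are alive remain in each other's lists.

### 3.2 Properties of Alg-Rotate when all agents are honest

For a pattern $F$ and an epoch $\ell$, define
$$T_0=\{j:(\ell,j,0)\notin F\},\qquad T_t=\{j:(i,j,t)\in F\text{ for some }i\in T_{t-1}\}\quad(1\le t\le f+1).$$
Thus $T_t$ contains the agents whom news of a missed ticket can reach in round $t$. These sets depend only on $F$ and $\ell$, and not on what anyone sends.

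**Lemma 1.** *The set $T_{f+1}$ is $\emptyset$ or $\Pi$. It is $\emptyset$ if $\ell$ is alive in round $0$, and it is $\Pi$ if $\ell$ is not alive in round $-1$.*

**Proof.** If some $T_t$ is empty, so are the later sets. If some $T_t$ is $\Pi$, so are the later sets, because there is a correct agent. Taking $t=0$ gives the second sentence.

In one of the $f+1$ relay rounds, say $t$, nobody crashes. In that round each agent reaches everybody or nobody, so $T_t$ is $\emptyset$ or $\Pi$. $\square$

The *dictator* $d=d(F)$ is the leader of the first epoch with $T_{f+1}=\emptyset$. Lemma 1 has three consequences:

- $d$ exists and is at most the smallest correct agent;
- each $\ell<d$ has crashed by round $0$ of epoch $\ell$;
- $d$ is alive in round $-1$ of epoch $d$.

**Lemma 2.** *If all agents are honest, then for any keys the run satisfies consensus, the decision is $v_d$, and the correct agents halt at the end of epoch $d$.*

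**Proof.** We first show that no check fires while nobody has halted.

For (K1), each list contains all correct agents. For (K2), the only ticket of an epoch is the leader's. If $i$ accepts it, then $i$ and the leader were both alive in round $-1$, so it records any challenge that $i$ sent. For (K3), an agent who is still in $L_i$ after a relay round $t$ was alive in round $t-1$. If he sent ALARM then, it reached every agent who sends in round $t$, so no ticket is sent in round $t$.

By induction on $t$, an agent alive in round $t\ge0$ holds ALARM after that round exactly when he is in $T_t$. (Recall that he also sends to himself.) In an epoch $\ell<d$, the leader does not complete round $0$, and all who complete the epoch hold ALARM. So nobody decides or halts. In epoch $d$, all who complete the epoch hold the ticket of $d$, and $d$ himself can decide only $v_d$. $\square$

### 3.3 Proof of collusion resistance

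Fix a coalition $C$ with $|C|\le c$, types for its members with a common most preferred value, and a deviation. If the colluders use random bits, fix those too. A run is now determined by a triple $(F,v,z)$, where $v$ and $z$ list the proposals and keys of the honest agents.

Call $z$ *safe* if the run $(F,v,z)$ satisfies consensus for all $F$ and $v$. Call $z$ *good* if it is safe and, for each of its entries $z_y[\rho]$, some safe $z'$ differs from $z$ in exactly that entry. We will show that nobody benefits when $z$ is good. All runs in this subsection have safe keys, so nobody decides $\top$ in them.

Suppose that $x$ and an honest agent $h$ are alive in round $t-1$, and that $h$ has not halted. We say that $x$ *offers* $m$ to $h$ in round $t$ if $x\in L_h$ when the round starts and the algorithm of $x$ outputs the well-formed message $m$ for $h$. Whether $x\in L_h$ depends only on what $x$ sent to $h$ earlier. Hence *a colluder's offer in round $t$ is determined by his history through round $t-1$*. We can therefore find out what he offers by examining any run that gives him the same history.

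The first lemma says that a colluder cannot fall silent towards an agent who holds ALARM.

**Lemma 3.** *In a run with safe keys, let a colluder $x$ and an honest agent $h>\ell$ be alive in round $t\ge0$ of epoch $\ell$. If $h$ holds ALARM after that round, then $x\in L_h$ after that round.*

**Proof.** Suppose $x\notin L_h$. Keep the pattern through round $t$ and continue it as follows. In the next round, further agents other than $h$ and $x$ crash without sending anything, until $\min(f,n-2)$ agents have crashed in total. Nobody else ever crashes.

Suppose $f\le n-2$. The next round is a relay round or a roll call. After it, $L_h$ omits $x$ and the $f$ crashed agents. Since $h$ is undecided, he decides $\top$ by (K1), a contradiction.

Suppose $f=n-1$. From now on $h$ accepts only his own messages. So he ends each of the epochs $\ell,\dots,h-1$ holding ALARM, and decides $v_h$ in epoch $h$. Since $x$ is correct, he must also decide $v_h$. But $h$ does not use $v_h$ before epoch $h$, by which time he sends nothing to $x$ and all other agents have crashed. Changing $v_h$ thus changes the decision of $h$ but not that of $x$, a contradiction. $\square$

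For the next two lemmas, fix a run $R=(F,v,z)$ in which **$z$ is good, the dictator $d$ is honest, and some colluder $b$ is correct**. Then $b>d$. For $\ell<d$, the agents $1,\dots,\ell$ have all crashed by round $0$ of epoch $\ell$, so every agent alive in that round is larger than $\ell$.

We show next that a colluder who misses a ticket must report it.

**Lemma 4.** *Let $\ell<d$. Suppose that in $R$ no honest agent decides before epoch $\ell$, and that $\ell$ is alive in round $-1$ of this epoch. If a colluder $x\in T_0$ and an honest agent $h$ are alive in round $0$, then $x$ offers ALARM to $h$ in round $1$.*

**Proof.** Make $x$ and $h$ correct, which changes nothing through round $0$. The leader crashes in round $0$ and misses $x$. So we may choose freely whom else he reaches in that round, without changing the history of $x$ through round $0$.

If we let the leader miss $h$, Lemma 3 for round $1$ shows that $x$ offers something. Suppose it is a ticket $\tau$. We construct two runs with safe keys such that

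- in both, $x$ has the same history through round $0$ as in $R$, so that $h$ accepts $\tau$ in round $1$; and
- by the end of round $1$, $h$ accepts a ticket $\sigma$ in the first run and a ticket $\sigma'\ne\sigma$ in the second.

One of $\sigma,\sigma'$ differs from $\tau$. In that run $h$ decides $\top$ by (K2), a contradiction.

*Case 1: $\ell$ is honest.* Let $\ell$ reach $h$ in round $0$, and give $v_\ell$ two different values. This value is first used in the leader's round-$0$ messages, which $x$ does not receive. These are the two runs.

*Case 2: $\ell\in C$.* Let $y$ be the smallest honest agent above $\ell$ who is alive in the roll call. Since $d$ is such an agent, $y\le d<b$. Change the pattern in three ways:

1. Delete $(u,y,-2)$ for every honest $u$ with $\ell<u<y$. This is admissible because no such $u$ is alive in round $-2$.
2. Make $y$ correct.
3. Let $\ell$ reach $y$ in round $0$.

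In round $-2$ these changes affect only $y$. In round $-1$, agent $y$ can send only to $\ell$. In round $0$, agent $y$ sends nothing and $\ell$ misses $x$. So the history of $x$ through round $0$ is unchanged.

The leader offers a ticket to $y$ in round $0$. Otherwise, make $\ell$ correct, which does not affect that offer. Then $y$ ends round $0$ holding ALARM with $\ell\notin L_y$, contrary to Lemma 3. In particular, $\ell\in L_y$ in round $-1$.

In round $-1$, the set $L_y\cap\{\ell+1,\dots,y\}$ consists of $y$ and of colluders other than $\ell$ and $b$. So the rank $\rho$ of $y$ satisfies $1\le\rho\le c-1$, and $y$ sends the challenge $z_y[\rho]$. By (K2), the ticket $\sigma$ that $y$ accepts has $w[y]=z_y[\rho]$. He relays $\sigma$ to $h$ in round $1$. This is the first run.

Agent $y$ has not used $z_y[\rho]$ before. Indeed, $L_y$ only shrinks, so in each earlier epoch his rank counted $\ell$ as well as all the agents counted now, and thus exceeded $\rho$.

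Since $z$ is good, some safe $z'$ differs from $z$ in exactly this entry. The second run has keys $z'$ and the same pattern and proposals as the first. The two runs first differ in the challenge from $y$ to $\ell$, and $\ell$ misses $x$ in the next round. So $x$ again has the same history through round $0$. Since $z'$ is safe, the argument for the first run applies, and $h$ accepts a ticket $\sigma'$ with $w[y]=z'_y[\rho]$. Hence $\sigma'\ne\sigma$. $\square$

Colluders must also pass on every alarm, so the epochs before $d$ fail as they should.

**Lemma 5.** *In $R$, no honest agent decides before epoch $d$.*

**Proof.** Let $\ell<d$, and assume inductively that no honest agent decides before epoch $\ell$. The leader does not complete round $0$. So it suffices to show that every honest agent who completes the epoch holds ALARM. This is clear if $\ell$ is not alive in round $-1$, so assume that he is. We prove the following for $t=1,\dots,f+1$, by induction on $t$.

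> $(*)$ Let $G$ be any pattern that agrees with $F$ through round $0$ of epoch $\ell$. In the run $(G,v,z)$, if $x\in T_{t-1}(G)$ and an honest agent $h$ are alive in round $t-1$, then $x$ offers ALARM to $h$ in round $t$.

For $t=1$, this follows from the protocol if $x$ is honest and from Lemma 4 otherwise.

For $t\ge2$, choose $y\in T_{t-2}(G)$ with $(y,x,t-1)\in G$. Then $y$ is alive in round $t-2$. If $x$ is honest, he accepted ALARM from $y$ by the induction hypothesis, and so he offers it.

If $x$ is a colluder, make $x$, $y$ and $h$ correct. Nothing changes through round $t-2$. The only new deliveries in round $t-1$ come from $y$, whose message $x$ was already receiving. So the offer of $x$ in round $t$ is unchanged.

By the induction hypothesis for the new pattern, $h$ accepts ALARM from $y$ in round $t-1$, and so holds ALARM after round $t$. At that point both $x$ and $y$ are in $L_h$: an honest agent is there automatically, and a colluder by Lemma 3. Thus $h$ accepts a message from $x$ in round $t$, and by (K3) it is not a ticket. It is therefore ALARM, which proves $(*)$.

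Finally take $G=F$. Since $T_{f+1}=\Pi$, every honest agent alive in round $f+1$ is reached in that round by a member of $T_f$. By $(*)$, he accepts ALARM. $\square$

No check is needed against false alarms in epoch $d$, because for all the survivors know, $d$ has already decided.

**Lemma 6.** *If $z$ is good, no colluder benefits in any run $(F,v,z)$.*

**Proof.** By Lemma 2, the decision without the deviation is $v_d$. If $d\in C$, this is already the most preferred value of every colluder. So let $d$ be honest and let $b$ be a correct colluder. We show that $b$ still decides $v_d$.

Work in epoch $d$. Let $F^+$ be $F$ together with all triples $(d,j,0)$. This pattern is admissible because $d$ is alive in round $-1$. The runs $(F,v,z)$ and $(F^+,v,z)$ agree before round $0$, so by Lemma 5 agent $d$ enters this epoch undecided in both. Under $F^+$ he completes round $0$ and decides $v_d$. Since $z$ is safe, $b$ also decides $v_d$ under $F^+$.

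Take the sets $T_t$ of $F$. We claim that an agent $j\notin T_t$ who is alive in round $t$ under $F$ has the same history through round $t$ in both runs. For $t=0$ this holds because the patterns differ only in deliveries to $T_0$. For $t\ge1$, the same agents reach $j$ in round $t$ under both patterns, and they include $j$ himself. All of them are alive in round $t-1$ under $F$ and lie outside $T_{t-1}$. By induction they have the same histories, and so send the same messages.

Since $T_{f+1}=\emptyset$, every agent who completes the epoch has the same history in both runs. The runs coincide from then on, so $b$ decides $v_d$ under $F$ as well. $\square$

### 3.4 Deterministic $(2,f)$-resilient protocol for $f\le n-1$

**Theorem 1.** *Let $f\le n-1$. If $|V|\ge3$, there is a deterministic $(2,f)$-resilient consensus protocol. More generally, there is a deterministic $(c,f)$-resilient consensus protocol whenever $c\ge1$, $|V|\ge2$ and $(|V|-1)!\ge2^{c-1}$.*

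**Proof.** Take $Z=\{0,1\}$. For each $a\in V$, fix a map from the $(|V|-1)!$ orders with top element $a$ onto $Z^{c-1}$. Each agent runs Alg-Rotate with the image of his type as his key. For $c=2$, the key can simply record how he ranks two fixed values other than $v_i$.

The protocol is legal by Lemma 2. Every pair $(v_i,z_i)\in V\times Z^{c-1}$ arises from some type. So under a legal deviation every $z$ is safe, and hence every $z$ is good. By Lemma 6, no colluder benefits. $\square$

### 3.5 Randomized $(n-1,f)$-resilient protocol for $f\le n-1$

**Theorem 2.** *Let $f\le n-1$, $|V|\ge2$ and $0<\varepsilon<1$. There is a randomized consensus protocol that is $(n-1,f)$-resilient with error $\varepsilon$. Moreover, a deviation that is legal for all random bits never benefits a member of a coalition with a common most preferred value.*

**Proof.** Take $c=n-1$ and $Z=\{0,1\}^\lambda$ with $\lambda=\lceil\log_2(n^2/\varepsilon)\rceil$. Each agent runs Alg-Rotate with an independent, uniformly random key. By Lemma 2, the protocol is legal for all keys.

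Fix a coalition, its types, its deviation and its random bits. If $z$ is not safe, consensus is violated for some pattern and honest types. If $z$ is good, nobody benefits, by Lemma 6. So the implication in Definition 3 can fail only when $z$ is safe but not good.

In that case some entry of $z$ takes the only value that makes $z$ safe, given the other entries. For a fixed entry this has probability at most $1/|Z|$. There are fewer than $n^2$ entries, so the total probability is at most $\varepsilon$.

If the deviation is legal for all random bits, then every $z$ is good, and Lemma 6 gives the last statement. $\square$

### 3.6 Protocol complexity and summary of techniques

**Protocol complexity.** If $f'\le f$ agents actually crash, then $d\le f'+1$. An honest run therefore ends within $(f'+1)(f+4)$ rounds. Each round has at most $n^2$ messages of $O(\log|V|+n\log|Z|)$ bits each, and local computation is polynomial. The protocols of [2] are faster: the deterministic one ends within $3f'+3$ rounds and the randomized one within $3f'+4$. We do not recover those bounds.

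**Summary of techniques.** Each defense has one job. Check (K1) and the shrinking lists prevent silence (Lemma 3). The challenges and (K2) force a missed ticket to be reported (Lemma 4). Check (K3) forces the report to be relayed (Lemma 5). The leader's early decision protects an honest dictator (Lemma 6). The size of the coalition enters only once, in the bound $\rho\le c-1$ of Lemma 4.

## 4 Conclusion and future directions

Both positive results of Bei, Chen and Zhang follow from one protocol, whose keys are read from the types in one case and drawn at random in the other. Two questions remain. The first is whether a deterministic protocol can resist $n-1$ colluders when $|V|$ is fixed and $n$ grows. Our construction does not cover even three colluders with three values. The second is whether an equally short argument can handle a protocol that runs in $O(f)$ rounds.
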